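# A Short Proof of the Variance Rescaling Rule for One-Shot Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $\lambda$ Gaussian samples are used to approach a standard Gaussian optimum in dimension $d$, their variance should be of order $\log(\lambda)/d$. Meunier, Doerr, Rapin and Teytaud derived this rule from two-sided tail bounds for non-central $\chi^2$ distributions. We give a short, self-contained proof of their three theorems. The sufficient condition follows from the weak law of large numbers, applied to one well-chosen sample. Each of the two impossibility results follows from one affine substitution in a Gaussian integral. The same arguments give the best constants.

## 1 Introduction

We study the task of approaching an unknown point $x^*\sim\mathcal N(0,I_d)$ with $\lambda$ candidates, all drawn from $\mathcal N(0,\sigma^2I_d)$ before any of them is evaluated. Cauwet et al. [3] found that sampling from the prior, $\sigma=1$, is worse than proposing the origin unless $\lambda$ is exponential in $d$. Meunier, Doerr, Rapin and Teytaud [4] then identified the right scale for growing, sub-exponential budgets. Their result has three parts. A variance of order $\log(\lambda)/d$ improves on the origin by a factor $1-\Theta(\log(\lambda)/d)$. No variance of larger order improves on the origin. Finally, no variance gives a gain of larger order.

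**Our Theoretical Result.** We reprove all three parts under the original assumptions, without quoting any tail bound. The two impossibility results come from one observation: *an affine map that multiplies volumes by $D$ shortens a standard Gaussian vector with probability at most $1/D$.* For each of them we write down a map that shortens a Gaussian vector whenever a given sample is successful. No norm has to be estimated. For the positive result we follow a single sample, chosen so that the law of large numbers still applies to it.

**Related Work.** Splitting a Gaussian step into its component towards the optimum and an orthogonal remainder is the classical device of progress-rate theory for evolution strategies [5,2]. We borrow it for Theorem 1. It is also known that selecting on the first component leaves the remainder unaffected; see, for instance, the recursion for the mean residual in [6]. The volume observation is Markov's inequality for a likelihood ratio, the principle behind Chernoff bounds. Our contribution is the choice of the two maps and of the sample, which reduces each proof to a few lines.

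## 2 Problem Statement and Related Work

Let $x^*,g_1,\dots,g_\lambda$ be independent $\mathcal N(0,I_d)$ vectors, and let $x_i=\sigma g_i$ with $\sigma\ge0$. Norms are Euclidean and logarithms are natural. The regret of the sample is $\min_i\|x^*-x_i\|^2$, and that of the origin is $\|x^*\|^2$. The probability of gaining a fraction $\varepsilon$ over the origin is

$$P(\sigma,\varepsilon):=\mathbb P\Big[\min_{1\le i\le\lambda}\|x^*-x_i\|^2\le(1-\varepsilon)\|x^*\|^2\Big].\tag{1}$$

The question in [4] is when $P(\sigma,\varepsilon)\ge\delta$, for a level $\delta\in[\frac12,1)$ and a budget $\lambda=\lambda_d$ with

$$\lambda\to\infty\quad\text{and}\quad\log\lambda=o(d)\qquad\text{as }d\to\infty.\tag{2}$$

**Rescaled Sampling as Lossy Compression.** The sample can be read as a random codebook of rate $R=\log(\lambda)/d$ for a Gaussian source. Shannon's distortion-rate function $e^{-2R}$ [8] thus predicts the best gain $2\log(\lambda)/d$. Refined analyses of Gaussian codebooks use large deviations for non-central $\chi^2$ variables [11].

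The closest argument to ours is one step of the encoder of Venkataramanan, Sarkar and Tatikonda [9]. They expand the squared distance, estimate the maximum of $\lambda$ Gaussian variables, and control the norms of all codewords by an exponential $\chi^2$ bound. The variance $2\log(\lambda)/d$ and the matching gain already appear there. The three theorems of [4] can be assembled from these ingredients, and this is the simplest route we know from earlier work. We compare with it in Sec. 3.1. Zhu, Ghosh and Mazumdar [12] prove a covering analogue of Theorem 1, again with an exponential $\chi^2$ bound.

Theorem 3 is a sphere-covering bound. A counterpart for compression operators is given in [7, Theorem 1]. Our proof of it is a Gaussian version of the estimate of a spherical cap by the volume of a ball that contains its cone [1].

## 3 Theoretical Results

The statements below contain Theorems 1, 2 and 3 of [4], with the same numbering, and make their constants explicit. Sec. 3.1 outlines the arguments, and Appendices A–D give the complete proofs.

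**Theorem 1 (Sufficient condition).** *Assume (2). Let $c_1,c_2>0$ satisfy $c_1<2\sqrt{2c_2}-c_2$, for example $c_1=c_2=1$. Put $\varepsilon=c_1\log(\lambda)/d$ and $\sigma^2=c_2\log(\lambda)/d$. Then $P(\sigma,\varepsilon)\to1$. In particular, for every $\delta\in[\frac12,1)$ we have $P(\sigma,\varepsilon)\ge\delta$ for all sufficiently large $d$.*

A variance of larger order loses to the origin.

**Theorem 2 (Necessary condition).** *For all $d,\lambda\ge1$ and $\sigma,\varepsilon\ge0$,*

$$P(\sigma,\varepsilon)\le\lambda\,(1+\sigma^2/4)^{-d/2}.\tag{3}$$

*Under (2), for every $C>8$ there is a $d_0$ such that, for all $d>d_0$, $\delta\in[\frac12,1)$, $\sigma\ge0$ and $\varepsilon>0$, the inequality $P(\sigma,\varepsilon)\ge\delta$ implies $\sigma^2\le C\log(\lambda)/d$.*

A gain of larger order is impossible, even if the points are not Gaussian.

**Theorem 3 (Upper bound for the gain).** *For all $d,\lambda\ge1$, $\sigma\ge0$ and $0<\varepsilon<1$,*

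$$P(\sigma,\varepsilon)\le\lambda\,(1-\varepsilon)^{d/2}.\tag{4}$$

*Under (2), for every $C'>2$ there is a $d_0$ such that, for all $d>d_0$, $\delta\in[\frac12,1)$, $\sigma\ge0$ and $\varepsilon>0$, the inequality $P(\sigma,\varepsilon)\ge\delta$ implies $\varepsilon\le C'\log(\lambda)/d$. Both claims remain true if $(x_1,\dots,x_\lambda)$ in (1) is any family of points independent of $x^*$.*

The thresholds $8$ and $2$ cannot be lowered. Indeed, Theorem 1 admits some $c_1>0$ for every $c_2\in(0,8)$, and it admits every $c_1\in(0,2)$ for $c_2=2$.

### 3.1 Proof Sketches

For Theorem 1, we select the $g_k$ whose component along $x^*$ is nearest to $\sqrt{2\log\lambda}$. With probability tending to one, it misses this target by at most $2$. The selection ignores the other $d-1$ components, so $\|g_k\|^2/d\to1$ by the law of large numbers. Expanding $\|x^*-\sigma g_k\|^2$ ends the proof.

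For Theorems 2 and 3, we apply the volume observation to the maps

$$(x^*,g_i)\mapsto\Big(x^*-\tfrac\sigma2g_i,\ \sqrt{1+\sigma^2/4}\;g_i\Big)\qquad\text{and}\qquad x^*\mapsto\frac{x^*-x_i}{\sqrt{1-\varepsilon}},$$

respectively. Summing over $i$ gives (3) and (4).

The table shows what these steps replace.

| Step | Proof in [4] | Route through [9] | This paper |
|---|---|---|---|
| Finding a good sample | Lower bound on non-central $\chi^2$ tails [10, Theorem 7] | Lower bound on a Gaussian maximum | One value of the normal density |
| Controlling norms | Exponential $\chi^2$ bound and conditioning on a thin shell | Exponential $\chi^2$ bound for all $\lambda$ samples at once | Weak law of large numbers, in Theorem 1 only |
| Theorems 2 and 3 | The same conditioning, an upper bound on non-central $\chi^2$ tails, and a maximization over $\sigma$ | The same norm control, an upper bound on the maximum, and a maximization over $\sigma$ | One substitution each, valid for all $d$ and $\lambda$ |

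## 4 Conclusions and Future Work

The rule $\sigma^2=\Theta(\log(\lambda)/d)$ needs only a change of variables and the law of large numbers. The proof also shows that independent Gaussian sampling with $\sigma^2=2\log(\lambda)/d$ attains, to first order under (2), the largest gain of any one-shot design. This includes quasi-random and Latin hypercube designs.

These constants are asymptotic. The experiments in [4] favor a variance near $\log(\lambda)/d$ at moderate budgets, where Theorem 1 gives the coefficient $2\sqrt2-1\approx1.83$ in place of $2$. Locating the best variance at such budgets calls for lower-order terms, which we have not studied.

## Appendix A: A Volume Bound for Gaussian Vectors

**Lemma 1.** *Let $G\sim\mathcal N(0,I_n)$, and let $T(v)=Av+b$ with $A$ an invertible $n\times n$ matrix and $b\in\mathbb R^n$. Then*

$$\mathbb P\big[\|T(G)\|\le\|G\|\big]\le\frac1{|\det A|}.$$

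*Proof.* The density $\varphi$ of $G$ is a decreasing function of the norm. Hence $\varphi(v)\le\varphi(T(v))$ on the set $S=\{v:\|T(v)\|\le\|v\|\}$, and

$$\int_S\varphi(v)\,dv\le\int_{\mathbb R^n}\varphi(T(v))\,dv=\frac1{|\det A|}.\qquad\square$$

## Appendix B: Proof of Theorem 1 (Sufficient Condition)

Put $Z_i=\langle g_i,x^*\rangle/\|x^*\|$ and $W_i=\|g_i\|^2-Z_i^2$. Condition on $x^*$, which is almost surely nonzero, and write the $g_i$ in an orthonormal basis starting with $x^*/\|x^*\|$. This shows that these $2\lambda$ variables are independent, that $Z_i\sim\mathcal N(0,1)$, and that $W_i$ is a sum of $d-1$ independent squared standard normals. Their joint law does not depend on $x^*$, so the same holds unconditionally.

Let $s=\sqrt{2\log\lambda}$, and let $k$ be the first index minimizing $|Z_i-s|$. For large $d$ we have $s\ge2$. Each $Z_i$ then falls in $[s-2,s-1]$ with probability at least

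$$\frac{e^{-(s-1)^2/2}}{\sqrt{2\pi}}=\frac{e^s}{\lambda\sqrt{2\pi e}}\ge\frac{e^s}{5\lambda}.$$

Therefore

$$\mathbb P\big[|Z_k-s|>2\big]\le\Big(1-\frac{e^s}{5\lambda}\Big)^\lambda\le\exp(-e^s/5)\to0.$$

By (2), it follows that $Z_k/\sqrt{\log\lambda}\to\sqrt2$ and $Z_k^2/d\to0$ in probability.

The index $k$ depends only on $Z_1,\dots,Z_\lambda$, so $W_k$ has the same law as $W_1$. The weak law of large numbers gives $W_k/d\to1$ and $\|x^*\|^2/d\to1$ in probability. Expanding the square and inserting the values of $\sigma$ and $\varepsilon$, we get

$$\frac{(1-\varepsilon)\|x^*\|^2-\|x^*-x_k\|^2}{\log\lambda}
=2\sqrt{c_2}\,\frac{\|x^*\|}{\sqrt d}\,\frac{Z_k}{\sqrt{\log\lambda}}-c_2\,\frac{Z_k^2+W_k}{d}-c_1\,\frac{\|x^*\|^2}{d}.$$

The right side converges in probability to $2\sqrt{2c_2}-c_2-c_1>0$. So the left side is positive with probability tending to one, and $P(\sigma,\varepsilon)\to1$. $\square$

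## Appendix C: Proof of Theorem 2 (Necessary Condition)

The linear map

$$T(y,g)=\Big(y-\tfrac\sigma2g,\ \sqrt{1+\sigma^2/4}\;g\Big)$$

on $\mathbb R^{2d}$ is triangular, with determinant $(1+\sigma^2/4)^{d/2}$. It satisfies

$$\|T(y,g)\|^2-\|(y,g)\|^2=-\sigma\langle y,g\rangle+\tfrac{\sigma^2}2\|g\|^2=\tfrac12\big(\|y-\sigma g\|^2-\|y\|^2\big).$$

Lemma 1 with $G=(x^*,g_i)$ therefore gives

$$\mathbb P\big[\|x^*-x_i\|^2\le\|x^*\|^2\big]\le(1+\sigma^2/4)^{-d/2}.$$

Since $\varepsilon\ge0$, summing over $i$ proves (3).

If $P(\sigma,\varepsilon)\ge\delta\ge\frac12$, then (3) gives

$$\sigma^2\le4\big(e^{2\log(2\lambda)/d}-1\big).$$

This bound depends only on $d$ and $\lambda$, and under (2) it equals $(8+o(1))\log(\lambda)/d$. $\square$

## Appendix D: Proof of Theorem 3 (Upper Bound for the Gain)

Condition on $(x_1,\dots,x_\lambda)$. By independence, $x^*$ is still standard Gaussian. For $0<\varepsilon<1$, Lemma 1 with $G=x^*$ and $T(y)=(y-x_i)/\sqrt{1-\varepsilon}$ gives

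$$\mathbb P\big[\|x^*-x_i\|^2\le(1-\varepsilon)\|x^*\|^2\ \big|\ x_1,\dots,x_\lambda\big]\le(1-\varepsilon)^{d/2}.$$

Summing over $i$ and taking expectations proves (4).

Now let $\varepsilon>0$ and $P(\sigma,\varepsilon)\ge\delta\ge\frac12$. Then $\varepsilon<1$, since otherwise the event in (1) would force $x^*\in\{x_1,\dots,x_\lambda\}$, which has probability zero. So (4) gives $\frac12\le\lambda e^{-\varepsilon d/2}$, that is,

$$\varepsilon\le\frac{2\log(2\lambda)}d.$$

This bound depends only on $d$ and $\lambda$, and under (2) it equals $(2+o(1))\log(\lambda)/d$. $\square$
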